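# SHARP WORST-CASE EXPONENTIAL RATES FOR SELECTION PROCEDURES UNDER MONOTONE LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

The best of $k$ populations is to be selected from independent i.i.d. samples, whose distributions belong to a one-parameter family of mutually equivalent distributions on the line. The sample sizes have positive limiting proportions, of which $\gamma'\le\gamma''$ are the two smallest. A single rank rule is constructed which, in every family with monotone likelihood ratio, attains at least the fraction $\gamma'/(2\gamma'')$ of the exponential rate that is optimal when the set of parameter values is known. The constant is sharp: for one fixed trinomial family, no rule guarantees a larger fraction, even if the family is known. The corresponding worst-case constant is $\gamma'/\gamma''$ for exponential families and, for $k=2$, zero for location families.

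## 1. INTRODUCTION

Liese and Miescke [10] determined the optimal exponential rate of the probability of a false selection when the parameter values are known up to their assignment to the populations. They also asked when one rule attains this rate for all parameter values, that is, when it is adaptive in the sense of Rukhin [12]. For exponential families they showed that such a rule exists iff the two smallest sampling proportions $\gamma'\le\gamma''$ coincide. Their adaptive rule compares sufficient statistics, which other families do not provide.

We determine how much of this result extends to families with monotone likelihood ratio (MLR). The efficiency $e(\mathcal P)$ of a family $\mathcal P$ is the supremum of the fractions of the optimal rate that one sequence of rules can guarantee for all parameter values. For every $k\ge2$ and all positive sampling proportions we prove

$$\min_{\mathcal P\ \mathrm{MLR}}e(\mathcal P)=\frac{\gamma'}{2\gamma''},\qquad \inf_{\mathcal P\ \mathrm{exponential}}e(\mathcal P)=\frac{\gamma'}{\gamma''}.$$

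Thus for equal sample sizes half of the optimal rate is always available under MLR, and in general no more. The main part of the work is the construction of one rank rule that attains this bound in all MLR families, without smoothness or moment conditions and for gaps of any size. Stochastic ordering cannot replace MLR: for $k=2$ there is a location family of efficiency zero.

Fractions of optimal exponents were studied for general composite hypotheses by Feder and Merhav [4]. Degenne [2] and Goldberger [5] bound similar ratios for sequential allocation in exponential families, where the loss comes from not knowing how to allocate. Here the allocation is fixed.

Testing homogeneity at a fixed level behaves differently from selection. On finite alphabets the optimal two-sample exponent is attained without knowing the distributions, see Grootveld, Chen and Gandikota [6] and Ramdas [11]. Hájek [7] showed that suitable rank tests attain the optimal Bahadur slope. Finite-sample inference on the ROC curve of an unknown MLR pair is treated by Shi, Wang and Ma [13]. To our knowledge, the worst-case rate for selection under MLR has not been determined before.

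Our rule uses two known ideas. One is to weight the likelihood by the target error probability before maximizing, as in [4, 10, 12]. The other is isotonic regression of the sample labels, which underlies the likelihood inference of Dykstra, Kochar and Robertson [3]. The new ingredient is an inequality linking the increasing and the decreasing regression of the same sequence (Lemma 3). It is proved in the Appendix.

## 2. THE EFFICIENCY OF SELECTION RULES

A *family* $\mathcal P=(P_\eta)$ consists of distinct, mutually equivalent distributions on $\mathbb R$, indexed by an interval. It has MLR if $dP_{\eta'}/dP_\eta$ has a nondecreasing version whenever $\eta<\eta'$.

A *configuration* is a list $\alpha=(P_{\eta_1},\dots,P_{\eta_k})$ with $\eta_1\le\dots\le\eta_{k-1}<\eta_k$. An unknown permutation $\vartheta$ assigns these distributions to the populations $\pi_1,\dots,\pi_k$, and the population receiving $P_{\eta_k}$ is the best. We take $n_i$ observations from $\pi_i$, all independent, where $n=\sum n_i$ and $n_i/n\to\gamma_i>0$. The two smallest $\gamma_i$ are $\gamma'\le\gamma''$.

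For a sequence $q=(q_n)$ of randomized rules, let $R(\alpha,\vartheta,q_n)$ be the probability of a false selection. Put

$$r(q,\alpha)=\liminf_{n\to\infty}-\frac1n\ln\max_\vartheta R(\alpha,\vartheta,q_n),\qquad M(\alpha)=\sup_q r(q,\alpha).$$

**Definition 1.** The efficiencies of $q$ and of $\mathcal P$ are

$$e(q,\mathcal P)=\inf_\alpha\frac{r(q,\alpha)}{M(\alpha)},\qquad e(\mathcal P)=\sup_q e(q,\mathcal P),$$

where $\alpha$ runs through the configurations in $\mathcal P$.

Write $H_s(P,Q)=\int(dP/dQ)^s\,dQ$, and let $K(P,Q)=\int\ln(dP/dQ)\,dP$. For a given configuration set

$$D(s)=-\ln H_s(P_{\eta_k},P_{\eta_{k-1}}),\qquad B=D(1/2).$$

**Lemma 1.** If $\mathcal P$ has MLR or $k=2$, then

$$M(\alpha)=\sup_{0<s<1}[\gamma'D(s)+\gamma''D(1-s)],$$

and consequently

$$\gamma''\sup_{0<s<1}D(s)\le M(\alpha)\le2\gamma''B.\tag{1}$$

*Proof.* Theorems 1 and 2 of [10], applied to i.i.d. samples, state that

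$$M(\alpha)=\min_{\vartheta,\vartheta'}\ \sup_{0<s<1}\ \sum_i-\gamma_i\ln H_s(P_{\eta_{\vartheta(i)}},P_{\eta_{\vartheta'(i)}}),$$

where $\vartheta$ and $\vartheta'$ place the best population at different positions, say $l$ and $m$.

For $j<k$, the densities of $P_{\eta_k}$ and $P_{\eta_j}$ with respect to $P_{\eta_{k-1}}$ are monotone in opposite directions. Chebyshev's covariance inequality therefore gives

$$H_s(P_{\eta_k},P_{\eta_j})\le H_s(P_{\eta_k},P_{\eta_{k-1}})\,H_{1-s}(P_{\eta_j},P_{\eta_{k-1}})\le e^{-D(s)}.\tag{2}$$

So the sum is at least $\gamma_lD(s)+\gamma_mD(1-s)$. Equality holds if $\vartheta$ and $\vartheta'$ differ by exchanging $\eta_k$ and $\eta_{k-1}$. Minimizing over $l\ne m$ gives the formula. Since $D$ is nonnegative and concave, (1) follows. □

Our impossibility results use a standard change of measure, which goes back at least to Hoeffding [8].

**Lemma 2.** Let $\alpha=(P_*,\dots,P_*,P,Q)$ and $\alpha'=(P_*,\dots,P_*,P',Q')$ be configurations. Let $S_1,S_2$ be distributions for which the divergences below are finite. Then every $q$ satisfies at least one of

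$$r(q,\alpha)\le\gamma'K(S_1,Q)+\gamma''K(S_2,P),\qquad r(q,\alpha')\le\gamma'K(S_1,P')+\gamma''K(S_2,Q').$$

*Proof.* Assume $\gamma_1=\gamma'$ and $\gamma_2=\gamma''$. Give the populations the auxiliary distributions $(S_1,S_2,P_*,\dots,P_*)$. For some $i\in\{1,2\}$ and infinitely many $n$, the rule fails to select $\pi_i$ with probability at least $1/2$.

Suppose $i=1$, and let $c$ be the first bound. Under the auxiliary model, its log-likelihood ratio against $(Q,P,P_*,\dots,P_*)$ is at most $n(c+\varepsilon)$ with probability tending to one. Hence the error probability under the latter model is at least $(1/2-o(1))e^{-n(c+\varepsilon)}$ along the subsequence. For $i=2$ use $(P',Q',P_*,\dots,P_*)$. □

## 3. A RANK RULE FOR ALL MLR FAMILIES

For $|z|\le1$ and $0<\rho\le1$ put

$$\varphi(z)=\frac{1+z}2\ln(1+z)+\frac{1-z}2\ln(1-z),\qquad \psi_\rho(z)=\sup_{\tau\in\mathbb R}\Big[\tau z-\ln\frac{1+\rho\cosh\tau}{2\sqrt\rho}\Big].$$

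For a step function $z:[0,1]\to[-1,1]$ define the score

$$T(z)=\sup_{0<\rho\le1}\int\psi_\rho(z)\ \in[0,\infty].$$

Integrals without a measure are over $[0,1]$. Note that $T(-z)=T(z)$.

Call a step function $y:[0,1]\to[-1,1]$ *centered* if $\int y=0$. For such $y$ let $W(t)=\int_0^ty$. Let $U$ be the greatest convex minorant and $V$ the least concave majorant of $W$. Then $u=U'$ and $v=V'$ are the increasing and the decreasing regression of $y$.

**Lemma 3.** For every centered step function $y$,

$$\min\{T(u),T(v)\}\le\int\varphi(y).$$

The proof is given in the Appendix.

Consider two samples of size $N$. Label the observations of the first by $-1$ and those of the second by $+1$. Sort the pooled sample, breaking ties by independent uniform marks. On $((i-1)/(2N),\,i/(2N)]$ let $y$ equal the label of the $i$-th smallest observation.

We say that the second sample *beats* the first if $T(u)>T(v)$. Exchanging the samples replaces $(u,v)$ by $(-v,-u)$, so two samples cannot beat each other.

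**Theorem 1.** Let $P$ and $Q$ be equivalent, with $dQ/dP$ nondecreasing. The probability that a sample of size $N$ from $Q$ fails to beat an independent sample of size $N$ from $P$ is at most

$$\exp\{11N^{2/3}\}\,H_{1/2}(P,Q)^N.$$

*Proof.* Let $f,g$ be densities of $P,Q$. Put $\rho=H_{1/2}(P,Q)$ and $\tau=\frac12\ln(g/f)$. The function

$$\nu=\frac14\Big(f+g+\frac{2\sqrt{fg}}\rho\Big)=\sqrt{fg}\ \frac{1+\rho\cosh\tau}{2\rho}$$

is a probability density. Let $\mathbb P_0$ be the model in which all $2N$ observations have density $\nu$.

Write the values of $\tau$ at the sorted observations as a nondecreasing step function $\hat\tau$. The likelihood ratio of the true model to $\mathbb P_0$ equals

$$\rho^N\exp\Big\{2N\int\Big(y\hat\tau-\ln\frac{1+\rho\cosh\hat\tau}{2\sqrt\rho}\Big)\Big\}.$$

Since $\int(y-u)\hat\tau=-\int(W-U)\,d\hat\tau\le0$, this is at most $\rho^Ne^{2NT(u)}$. The probability of failure is therefore at most

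$$\rho^N\sum_{(U,V):\,T(u)\le T(v)}e^{2NT(u)}\,\mathbb P_0(U,V).\tag{3}$$

Fix a pair $(U,V)$ in this sum, and cut $[0,1]$ into blocks at all vertices of $U$ and $V$. The pair determines $W$ at the cuts, and so it determines the function $\bar y$ of block averages of $y$. The primitive of $\bar y$ lies between $U$ and $V$ and passes through all their vertices. Thus $\bar y$ has the same regressions $u,v$, and Lemma 3 gives $T(u)\le\int\varphi(\bar y)$.

Under $\mathbb P_0$ all $\binom{2N}N\ge4^N/(2\sqrt N)$ label sequences are equally likely. A block of $\ell$ labels with average $z$ can be filled in at most $2^\ell e^{-\ell\varphi(z)}$ ways. Hence

$$\mathbb P_0(U,V)\le2\sqrt N\exp\Big\{-2N\int\varphi(\bar y)\Big\},$$

and every term of the sum in (3) is at most $2\sqrt N$.

It remains to count the terms. We use a crude form of the known count of convex lattice chains, see Bárány [1]. Each maximal linear piece of $U$ gives a vector $(i,j)\neq(0,0)$ counting its negative and positive labels. These vectors are distinct, they determine $U$, and $\sum(i+j)=2N$. For every $t>0$ the number of possible $U$ is therefore at most

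$$e^{2Nt}\prod_{(i,j)\ne(0,0)}\big(1+e^{-t(i+j)}\big)\le\exp\{2Nt+t^{-2}+2t^{-1}\}.$$

For $t=N^{-1/3}$ this is at most $\exp\{5N^{2/3}\}$. The same bound holds for $V$. Finally, $2\sqrt N\le\exp\{N^{2/3}\}$. □

Let $q_n^*$ use the first $N=\min_in_i$ observations of each population. It selects the population whose sample beats all others, and selects at random if there is none.

**Theorem 2.** For every MLR family $\mathcal P$ and every configuration $\alpha$ in it, $r(q^*,\alpha)\ge\gamma'B$. In particular,

$$e(q^*,\mathcal P)\ge\frac{\gamma'}{2\gamma''}.$$

*Proof.* By Theorem 1 and (2), the error probability is at most $(k-1)\exp\{11N^{2/3}-NB\}$ for every $\vartheta$. Now use $N/n\to\gamma'$ and (1). □

## 4. SHARPNESS OF THE BOUND

The rule $q^*$ ignores the family and discards the surplus of the larger samples. In the worst case nothing is lost by this.

**Theorem 3.** There is an MLR family $\mathcal P^*$ on $\{-1,0,1\}$ such that, for every $k\ge2$ and all positive sampling proportions,

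$$e(\mathcal P^*)=\frac{\gamma'}{2\gamma''}.$$

*Proof.* Let $P_\eta$, $\eta\in\mathbb R$, have masses proportional to $(e^{-a(\eta)},1,e^{b(\eta)})$. Put $t_j=2^{3^j}$ and $a(0)=b(0)=0$. For integers $j\ge1$ define

| | $a(-j)$ | $b(-j)$ | $a(j)$ | $b(j)$ |
|---|---|---|---|---|
| $j$ odd | $-t_j$ | $-t_{j-1}^2$ | $t_j^2$ | $t_{j-1}$ |
| $j$ even | $-t_{j-1}$ | $-t_j^2$ | $t_{j-1}^2$ | $t_j$ |

and interpolate linearly. Both functions are nondecreasing and $a+b$ is strictly increasing. So the $P_\eta$ are distinct and have MLR.

Since $t_{j-1}^2=t_j^{2/3}$, the negative logarithms of the three masses are, up to $o(t_j)$,

| | $P_{-j}$ | $P_j$ |
|---|---|---|
| $j$ odd | $(0,t_j,t_j)$ | $(t_j^2,0,0)$ |
| $j$ even | $(0,0,t_j^2)$ | $(t_j,t_j,0)$ |

Consider a configuration whose two best members are $P_{-j}$ and $P_j$, and fix $s\in(0,1)$. Then $D(s)=st_j+o(t_j)$ for even $j$, and $D(s)=(1-s)t_j+o(t_j)$ for odd $j$. In both cases (1) gives $M\ge(1-o(1))\gamma''t_j$.

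For even $j$ apply Lemma 2 with

$$(P,Q)=(P_{-j},P_j),\qquad(P',Q')=(P_{-j-1},P_{j+1}),\qquad P_*=P_{-j-1},$$

and with $S_1=\frac12(\delta_{-1}+\delta_1)$, $S_2=\delta_0$. By the second table, the two bounds are $(\gamma'/2+o(1))t_j$ and $(\gamma'/2+o(1))t_{j+1}$. Letting $j\to\infty$ shows that $e(q,\mathcal P^*)\le\gamma'/(2\gamma'')$ for every $q$. Theorem 2 gives equality. □

This construction uses widely separated distributions. For a rule that does not know the family, the factor $1/2$ is already forced by arbitrarily close ones.

**Example.** Let $k=2$ and $\gamma'=\gamma''=1/2$. Let $\lambda$ have masses $(\varepsilon,1-2\varepsilon,\varepsilon)$ on $\{-1,0,1\}$, and put $f=\mathbf 1_{\{1\}}-\varepsilon$, $g=\varepsilon-\mathbf 1_{\{-1\}}$. For small $h>0$ let $P,Q,P',Q',S_1,S_2$ have the respective $\lambda$-densities

$$1-hf,\quad1+hf,\quad1-hg,\quad1+hg,\quad1+\tfrac h2(f-g),\quad1-\tfrac h2(f-g).$$

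Each of the pairs $(P,Q)$ and $(P',Q')$ lies in an MLR family. Both have optimal rate $\frac12h^2\varepsilon(1-\varepsilon)+o(h^2)$. Each of the four divergences in Lemma 2 equals

$$\frac{h^2}8\int(f+g)^2\,d\lambda+o(h^2)=\frac{h^2\varepsilon}4+o(h^2).$$

So for one of the two pairs, any given $q$ attains at most the fraction $1/(2(1-\varepsilon))+o(1)$ as $h\to0$. Here $\varepsilon>0$ may be arbitrarily small.

## 5. EXPONENTIAL FAMILIES AND LOCATION FAMILIES

By an exponential family we mean one with $dP_\eta/dP_{\eta_0}(x)$ proportional to $e^{(\eta-\eta_0)x}$. The general one-parameter case reduces to this by sufficiency. The next statement quantifies Theorem 7 of [10].

**Proposition 1.** The infimum of $e(\mathcal P)$ over exponential families is $\gamma'/\gamma''$.

*Proof.* Select by the largest mean of the first $N=\min_i n_i$ observations. By the Chernoff bound and (2), the error probability is at most $(k-1)e^{-2NB}$. Hence $e(\mathcal P)\ge\gamma'/\gamma''$ by (1).

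Conversely, let $P_\eta$ have masses proportional to $(e^{-\eta-t^2},1,e^{\eta-t^2})$ on $\{-1,0,1\}$, and put $c=t^2+t$. Apply Lemma 2 with

$$(P,Q)=(P_0,P_c),\qquad(P',Q')=(P_{-c},P_0),\qquad P_*=P_{-c},\qquad S_1=S_2=\delta_0.$$

As $t\to\infty$, both bounds are $\gamma't+o(t)$. For the two configurations $D(s)$ is $st+o(t)$ and $(1-s)t+o(t)$, so both optimal rates are at least $(1-o(1))\gamma''t$. □

Location families are stochastically increasing, a property weaker than MLR, see Lehmann [9]. This property guarantees no positive fraction.

**Proposition 2.** Let $k=2$. There is a location family with a positive, continuous, symmetric density such that $e(\mathcal P)=0$ for all positive sampling proportions.

*Proof.* Put $\omega_j=2^{j^2}$, and let $P_0$ have density proportional to

$$\exp\Big\{-|x|+\sum_{j\ge1}2^{-j}\cos\omega_jx\Big\}.$$

Let $h=\pi/\omega_j$. A shift by $h$ leaves the terms with index above $j$ unchanged and reverses the sign of the $j$-th term. It changes the rest of the exponent by at most $h(1+\omega_{j-1})=O(4^{-j})$. Thus, uniformly in $x$,

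$$\ln\frac{dP_h}{dP_0}(x)=-2^{1-j}\cos\omega_jx+O(4^{-j}),\qquad\ln\frac{dP_{2h}}{dP_0}(x)=O(4^{-j}).$$

It follows that $K(P_0,P_{2h})=O(16^{-j})$. Also, for some $c>0$ and all large $j$, the configurations $(P_0,P_h)$ and $(P_h,P_{2h})$ have $B\ge c4^{-j}$.

Apply Lemma 2 to these two configurations with $S_1=P_h$ and $S_2=P_0$. The bounds are $0$ and $O(16^{-j})$. By (1), $e(q,\mathcal P)=O(4^{-j})$ for all large $j$. □

## APPENDIX

We prove Lemma 3 after three preparatory lemmas. Put $L=\ln2$ and write $\varphi(z)=\Phi(z^2)$, where

$$\Phi(x)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)}.$$

On $[0,1]$ the function $\Phi$ is increasing and convex, with $x/2\le\Phi(x)\le Lx$.

For a step function $z$ with values in $[-1,1]$ define

$$x(z)=\int z^2,\qquad A(z)=\int\varphi(z),\qquad E(z)=T(z)-2A(z),\qquad m(z)=\Big|\int_{1/2}^1z-\int_0^{1/2}z\Big|.$$

Suppose $z$ is monotone and centered, and let $\mu$ lie between its one-sided limits at $1/2$. Then $m=\int|z-\mu|$ and $x=\int z(z-\mu)$. Together with Jensen's inequality this gives

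$$|\mu|\le m,\qquad x\le m,\qquad\Phi(x)\le A\le Lx.\tag{4}$$

**Lemma 4.** Let $z$ be monotone and centered.

(a) If $x\le1/4$, then $E\le(0.5+3.44x)\,x^2$.

(b) If $m\le1/3$, then $E\le0.79\,m^2/(1-m)$. If $m\le1/4$, then $E\le0.58\,m^2/(1-m)$.

*Proof.* We first compare scores of different functions. For a number $|z|<1$, the maximizing $\tau$ in $\psi_\rho(z)$ satisfies $z=\rho\sinh\tau/(1+\rho\cosh\tau)$. Hence $g=1/(1+\rho\cosh\tau)$ solves $(1-g)^2-z^2=\rho^2g^2$. For $\rho<1$ this gives

$$g=g_\rho(z)=\frac{1-\sqrt{\rho^2+(1-\rho^2)z^2}}{1-\rho^2}=\frac{1-z^2}{1+\sqrt{\rho^2+(1-\rho^2)z^2}}.$$

We have $\psi_1=2\varphi$, and differentiation yields $\rho\,\partial_\rho\psi_\rho=g_\rho-1/2$. Therefore

$$\psi_\rho(z)=2\varphi(z)+\int_\rho^1\Big(\frac12-g_r(z)\Big)\frac{dr}r.$$

This also holds for $z=\pm1$, where $\psi_\rho=2L-\frac12\ln\rho$. Consequently, for step functions $z$ and $z^*$,

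$$\int g_r(z)\ge\int g_r(z^*)\ \text{ for all }0<r<1\quad\Longrightarrow\quad E(z)\le E(z^*).\tag{5}$$

Next we bound $T$ from above. For $|z|\le\theta\le1$ with $\theta>0$, apply Jensen's inequality with weights $(\frac{\theta-z}2,\,1-\theta,\,\frac{\theta+z}2)$ to $\ln(\frac\rho4e^{-\tau}+\frac12+\frac\rho4e^\tau)$. This gives

$$\psi_\rho(z)\le\varphi(2\theta-1)+\theta\varphi(z/\theta)+(\tfrac12-\theta)\ln\rho.$$

So for every positive step function $\theta$ with $|z^*|\le\theta\le1$ and $\int\theta=1/2$,

$$T(z^*)\le\int\big[\varphi(2\theta-1)+\theta\varphi(z^*/\theta)\big].\tag{6}$$

(a) The function $g_r(z)$ is convex in $z^2$, so (5) applies with $z^*\equiv\sqrt x$. Taking $\theta\equiv1/2$ in (6) gives

$$E\le\frac12\Phi(4x)-2\Phi(x)=x^2\sum_{j\ge2}\frac{4^j/2-2}{2j(2j-1)}\,x^{j-2}.$$

The last series is convex on $[0,1/4]$. It equals $1/2$ at $0$, and $8L-32\varphi(1/2)=1.359\ldots$ at $1/4$. This proves (a).

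(b) The function $g_r$ is concave in $z$ and vanishes at $\pm1$. It therefore dominates its piecewise linear interpolant at $-1,\mu,1$:

$$g_r(z)\ge g_r(\mu)\,\frac{1-\mu z-|z-\mu|}{1-\mu^2}.$$

Since $g_r(\mu)/(1-\mu^2)$ decreases in $|\mu|$ and $|\mu|\le m$, integration gives $\int g_r(z)\ge g_r(m)/(1+m)$. So (5) applies with $z^*$ equal to $-1$ on an interval of length $m/(1+m)$ and equal to $m$ elsewhere.

In (6) take $\theta=1$ on that interval and $\theta=(1-m)/2$ elsewhere. With $w=2/(1-m)$ we obtain

$$E\le\frac{\varphi(wm)/w-\varphi(m)}{1+m}=\frac{m^2}{1-m}\,\kappa(m),\qquad\kappa(m)=\sum_{j\ge1}\frac{m^{2j-2}(1+w+\dots+w^{2j-2})}{2j(2j-1)}.$$

The function $\kappa$ is increasing, and

$$\kappa(\tfrac14)=\tfrac{48}5\big[\tfrac38\varphi(\tfrac23)-\varphi(\tfrac14)\big]=0.570\ldots,\qquad\kappa(\tfrac13)=\tfrac92\big[\tfrac L3-\varphi(\tfrac13)\big]=0.784\ldots\qquad\square$$

**Lemma 5.** For every centered step function $y$, $\min\{m(u),m(v)\}\le1/3$.

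*Proof.* Suppose both numbers exceed $1/3$. The curve $t\mapsto(t-W(t),\,t+W(t))$ lies in $[0,1]^2$ and is totally ordered coordinatewise. We have $U(1/2)=-m(u)/2$ and $V(1/2)=m(v)/2$. So there are points

$$c=sc^-+(1-s)c^+,\qquad d=(1-w)d^-+wd^+,\qquad s,w\in[0,1],$$

where $c^-\le c^+$ and $d^-\le d^+$ lie on the curve, such that

$$c_1,d_2>2/3,\qquad c_2,d_1<1/3.$$

Exchanging the coordinates exchanges the roles of $c$ and $d$, so we may assume $d^-\le c^-$.

If $d^+\le c^-$, then $d\le c$, which is false. If $c^+\le d^+$, then $d^-\le c\le d^+$. Hence $d_1\ge wc_1$ and $1-d_2\ge(1-w)(1-c_2)$, which forces both $w<1/2$ and $1-w<1/2$.

There remains the order $d^-\le c^-\le d^+\le c^+$. Put $\Delta=c_2^+-c_2^-$. Then $d_2\le c_2^-+w\Delta$ and $c_2=c_2^-+(1-s)\Delta$, so

$$(w+s-1)\Delta>\tfrac13,\qquad(1-s)\Delta\le c_2<\tfrac13,\qquad(1-w)\Delta\le1-d_2<\tfrac13.$$

Thus $w+2s>2$ and $2w+s>2$. The point $(w,s)$ lies in the quadrilateral with vertices $(1,\frac12)$, $(\frac23,\frac23)$, $(\frac12,1)$, $(1,1)$, and by convexity $1/w+1/s\le3$.

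On the other hand, $wd_1^+\le d_1<1/3$ and $s(1-c_1^-)\le1-c_1<1/3$. This gives the contradiction

$$1\le d_1^++1-c_1^-<\frac1{3w}+\frac1{3s}\le1.\qquad\square$$

From now on denote $u,v$ by $z_1,z_2$, ordered so that $m_1\le m_2$. Here $m_i,x_i,A_i,E_i,T_i$ refer to $z_i$. By Lemma 5, $m_1\le1/3$. Put

$$I=\int\varphi(y),\qquad Y=\int y^2,\qquad G=I-A_1-A_2,\qquad p=\sqrt{m_1m_2}.$$

**Lemma 6.** For all $a,b\ge0$,

$$Y\ge(2a-a^2)x_1+(2b-b^2)x_2+2ab\,m_1m_2.\tag{7}$$

Moreover,

$$G\ge\frac{m_1m_2}{1-p}\ge\frac{m_1m_2}{1-m_1}.\tag{8}$$

*Proof.* On each of its intervals of constancy, $z_i$ is the average of $y$. Hence $\int yz_i=x_i$. Chebyshev's covariance inequality for $u$ and $-v$, applied on each half of $[0,1]$, gives $-\int uv\ge m_1m_2$. Expanding $\int(y-az_1-bz_2)^2\ge0$ now proves (7).

Take $a=(1+m_2)/(1-p^2)$ and $b=(1+m_1)/(1-p^2)$, so that $a-1=bm_2$ and $b-1=am_1$. Using $x_i\le m_i$, we get

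$$Y-x_1-x_2\ge2abp^2-(a-1)^2m_1-(b-1)^2m_2=(a+b)p^2\ge\frac{2p^2}{1-p}.$$

Since $U\le0$, the function $U$ is also the greatest convex minorant of $\min(W,0)$. So $u$ is obtained by block averaging from $y\mathbf 1_{\{W<0\}}$. Likewise $v$ is obtained from $y\mathbf 1_{\{W>0\}}$.

The function $\chi(z)=\varphi(z)-z^2/2$ is convex and nonnegative, with $\chi(0)=0$. By Jensen's inequality, $\int\chi(u)+\int\chi(v)\le\int\chi(y)$. Thus $G\ge(Y-x_1-x_2)/2$, and (8) follows. □

*Proof of Lemma 3.* By Lemma 4(b) and (8), $E_1\le G$. If $A_1\le A_2$, then

$$T_1=2A_1+E_1\le A_1+A_2+G=I.$$

Assume therefore that $A_2<A_1$. By (4),

$$x_2/2\le\Phi(x_2)<Lm_1.\tag{9}$$

We distinguish three cases. In the first two we show $E_1+E_2\le2G$, which is equivalent to $T_1+T_2\le2I$. We use that a function $c_1\xi+c_2/\xi$ with $c_1,c_2>0$ attains its maximum over an interval of positive $\xi$ at an endpoint.

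*Case 1: $x_2\le1/4$.* By (9), $m_1\ge0.72x_2$. On $[0,1/4]$ the product $(0.5+3.44x)(1-0.72x)$ is increasing and less than $1.12$. So Lemma 4(a) gives

$$E_2\le\frac{1.12\,x_2^2}{1-m_1}.$$

If $x_2\le m_1$, then $E_1+E_2\le(0.79+1.12)G\le2G$.

Otherwise $m_1<1/4$, and $\xi=x_2/m_1$ lies in $[1,1.39]$ by (9). Since $m_2\ge x_2$, (8) gives $G\ge m_1x_2/(1-m_1)$. Hence

$$E_1+E_2\le(0.58/\xi+1.12\,\xi)\,G\le1.98\,G.$$

In the remaining cases $x_2>1/4$, and (9) gives $m_1>\varphi(1/2)/L=0.1887\ldots>3/16$.

*Case 2: $x_2>1/4$ and $m_2\le1/3$.* Now $\xi=m_2/m_1$ lies in $[1,16/9]$. Thus $p\ge\frac34m_2$, and so $1-p\le\frac98(1-m_2)$. Lemma 4(b) and (8) give

$$E_2\le0.79\cdot\frac98\cdot\frac{m_2^2}{1-p}\le0.89\,\xi\,G.$$

If $m_1\le1/4$, then $E_1+E_2\le(0.58/\xi+0.89\,\xi)G\le1.91\,G$. If $m_1>1/4$, then $\xi\le4/3$ and $E_1+E_2\le(0.79/\xi+0.89\,\xi)G\le1.78\,G$.

*Case 3: $x_2>1/4$ and $m_2>1/3$.* Here we show $T_1\le I$ directly. Inequality (7) with $a=b=3/2$ gives

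$$Y\ge\tfrac34x_1+\tfrac3{16}+\tfrac32m_1.$$

By Jensen's inequality and the tangent to $\Phi$ at $(12/13)^2$,

$$I\ge\Phi(Y)\ge\frac{13\ln5}{24}\,Y+\frac6{13}\ln5+\ln\frac5{13}\ge0.87\,Y-0.213.$$

Hence $I\ge0.65x_1+1.3m_1-0.05$. As $2A_1\le1.39x_1$ and $x_1\le m_1$, we obtain

$$I-2A_1\ge0.56\,m_1-0.05\ge\frac{0.79\,m_1^2}{1-m_1}\ge E_1.$$

By convexity of $m^2/(1-m)$, the middle inequality needs checking only at the endpoints of $[3/16,1/3]$. There it reads $0.055\ge0.034\ldots$ and $0.136\ldots\ge0.131\ldots$. Thus $T_1\le I$. □

## REFERENCES

[1] I. Bárány: The limit shape of convex lattice polygons. Discrete Comput. Geom. *13* (1995), 279–295.

[2] R. Degenne: On the existence of a complexity in fixed budget bandit identification. In: Proc. 36th Conference on Learning Theory, 2023.

[3] R. Dykstra, S. Kochar and T. Robertson: Inference for likelihood ratio ordering in the two-sample problem. J. Amer. Statist. Assoc. *90* (1995), 1034–1040.

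[4] M. Feder and N. Merhav: Universal composite hypothesis testing: A competitive minimax approach. IEEE Trans. Inform. Theory *48* (2002), 1504–1517.

[5] M. Goldberger: Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[6] A. Grootveld, B. Chen and V. Gandikota: Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727, 2026.

[7] J. Hájek: Asymptotic sufficiency of the vector of ranks in the Bahadur sense. Ann. Statist. *2* (1974), 75–83.

[8] W. Hoeffding: Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist. *36* (1965), 369–401.

[9] E. L. Lehmann: Ordered families of distributions. Ann. Math. Statist. *26* (1955), 399–419.

[10] F. Liese and K. J. Miescke: Exponential rates for the error probabilities in selection procedures. Kybernetika *35* (1999), 309–332.

[11] A. Ramdas: Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.

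[12] A. L. Rukhin: Adaptive classification procedures. J. Amer. Statist. Assoc. *79* (1984), 415–422.

[13] K. Shi, Q. Wang and C. Ma: When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.
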